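# Monotone Functions, Critical Values and Compositions of Rational Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform approximation on an interval by compositions of univariate rational functions is compared with approximation by one rational function of the same total degree $n$. For every piecewise bi-Lipschitz function and every $\alpha>1$, compositions of arbitrary depth attain the rate $n^{-\alpha}$, or $(n\log n)^{-\alpha}$, only if a single rational function does. Matching direct and converse theorems follow for these functions. For piecewise monotone Hölder functions, depth saves at most a factor $\log^3(1/\varepsilon)$ in degree at accuracy of order $\varepsilon$. A Lipschitz function is constructed for which the saving is superpolynomial.

## 1 INTRODUCTION

Williamson and Bartlett [9] took the composition of two univariate rational functions as a model of a network with two hidden layers. From a theorem of Vitushkin they deduced that, with layers of degree $n$, the worst case error over functions of smoothness $\alpha$ is at least of order $(n\log n)^{-\alpha}$, against $n^{-\alpha}$ for one layer. They read this as evidence that extra layers help little, and asked for direct and converse theorems for multilayer approximation.

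A bound of this kind says nothing about a given function, and it weakens when the depth is allowed to grow. Here direct and converse theorems are proved for the same model at arbitrary depth, for piecewise bi-Lipschitz functions in the sup-metric. For each such function and each $\alpha>1$, composition gains nothing, not even the logarithm. The proof counts critical values instead of parameters. Theorem 3.1 is the principal result, and theorems 4.1 and 4.2 show what happens under weaker hypotheses.

## 2 RATIONAL FUNCTIONS AND THEIR COMPOSITIONS

Let $J:=[0,1]$, let $\|\cdot\|$ be the sup norm on $J$, and let $D(z,\ell)$ be the open disc with centre $z$ and radius $\ell$. Positive constants $c,C$ may change from line to line. For continuous $f\colon J\to\mathbb R$ put

$$R_n(f):=\inf\{\|f-r\|: r\text{ real rational},\ \deg r\le n\},$$

$$R_n^\circ(f):=\inf\Big\{\|f-r_L\circ\dots\circ r_1\|: L\ge1,\ r_i\text{ rational},\ \sum_i\deg r_i\le n\Big\},$$

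$$R_n^*(f):=\inf\{\|f-\psi\|:\psi\text{ rational with at most }2n\text{ distinct critical values}\}.$$

Complex coefficients are allowed in the last two, and the degree of $\psi$ is unrestricted. A critical value of $r_2\circ r_1$ is either a critical value of $r_2$ or the image under $r_2$ of one of $r_1$. A nonconstant function of degree $n$ has at most $2n-2$ critical values. Hence

$$(2.1)\qquad R_n^*(f)\le R_n^\circ(f)\le R_n(f).$$

Depth can be very effective in other settings. It doubles the exponent of approximation for piecewise linear networks of sufficient width [10]. If the input is also fed to later layers, rational networks converge doubly exponentially to $x^{1/p}$ and $\max(x,0)$ [2, 4]. For pure compositions of polynomials, numerical gains are reported in [11].

The closest converse theorems known to us are those of [5] for piecewise polynomial networks. They lose a factor proportional to the depth in the exponent. Multiplying degrees does the same here: it turns a rate $n^{-\alpha}$ at depth $L$ into $R_n(f)=O(n^{-\alpha/L})$, and gives no power rate at unbounded depth. Using critical values to obstruct approximation is an idea of Yomdin [12]. His obstruction comes from critical values of the target, whereas our targets need have none.

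Besides Koebe's distortion theorems we use three classical results.

**Theorem 2.1 (Pekarskii [7])** *If $h$ is analytic in the unit disc and $h'$ is in the Hardy space $H^1$, then for each $n\ge1$ some rational function of degree at most $n$ is uniformly within $C\|h'\|_{H^1}/n$ of $h$.*

A Möbius map transfers this to a half-plane.

**Theorem 2.2 (Beardon and Pommerenke [1])** *Let $V\subset\mathbb C$ be finite, $|V|\ge2$, and $d(z):=\operatorname{dist}(z,V)$. For $z\notin V$ with nearest point $a\in V$, put*

$$b(z):=\min_{a'\in V\setminus\{a\}}\left|\log\frac{|a'-a|}{d(z)}\right|.$$

*Then the hyperbolic density of $\mathbb C\setminus V$ is at least $c/(d(1+b))$, where $c$ is absolute.*

The hyperbolic area of $\mathbb C\setminus V$ is $2\pi(|V|-1)$, so

$$(2.2)\qquad \int_{\mathbb C}\frac{dA}{d^2(1+b)^2}\le C|V|.$$

The third result is Newman's [6]: on $[-1,1]$, degree $O(\log^2(1/\xi))$ suffices to approximate $|x|$ within $\xi$. It has the following standard consequence.

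**Lemma 2.3** *Let $0<\xi\le\varepsilon\le1/2$, and cut $J$ into $m$ intervals of length at least $\xi$. Suppose the real rational function $r_j$ is within $\varepsilon$ of $f$ on the $\xi$-neighbourhood in $J$ of the $j$th interval. Then $R_N(f)\le C\varepsilon$ for some $N\le2\sum\deg r_j+Cm\log^2(1/\xi)$, where $C$ depends only on $\|f\|$.*

**Proof** Let $q$ be Newman's approximant with error $\xi^3$, and put $s:=(q+x)^2/((q+x)^2+(q-x)^2)$. Then $0\le s\le1$, and $s$ is within $\xi^4$ of the unit step for $\xi\le|x|\le1$. With cut points $x_j$, let $\varphi_j:=s(x-x_{j-1})-s(x-x_j)$, replacing the steps at $x_0=0$ and $x_m=1$ by the constants $1$ and $0$. Then $\sum\varphi_j=1$, $|\varphi_j|\le1$, and $|\varphi_j|\le\xi^4$ off the $j$th neighbourhood.

The function $\tilde r_j:=r_j/(1+\varepsilon^2r_j^2)$ is bounded by $1/\varepsilon$, and is within $C\varepsilon$ of $f$ on that neighbourhood. The neighbourhoods have bounded overlap and $m\le1/\xi$, so $\sum\varphi_j\tilde r_j$ is as required. ∎

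## 3 DIRECT AND CONVERSE THEOREMS

Call $f$ *piecewise bi-Lipschitz* if $J$ is a finite union of closed intervals on each of which

$$M^{-1}|x-x'|\le|f(x)-f(x')|\le M|x-x'|$$

for some $M$. For $1<\gamma\le\beta$, a *$(\gamma,\beta)$-rate* is a positive function $\omega$ on $[1,\infty)$ such that $\omega(1)=1$, $t^\gamma\omega(t)$ is nonincreasing and $t^\beta\omega(t)$ is nondecreasing. Examples are $t^{-\alpha}$ and $(t\log(et))^{-\alpha}$ with $\alpha>1$.

Smoothness will be measured by local polynomial approximation. For a dyadic interval $I\subset J$ let $I^*:=3I\cap J$, where $3I$ is the concentric dilate, and put

$$E(f,I):=\min_{\deg p<k}\frac1{|I^*|}\int_{I^*}|f-p|.$$

Let $E_1(f)\ge E_2(f)\ge\dots$ be the decreasing rearrangement of these numbers.

**Theorem 3.1** *Let $f$ be piecewise bi-Lipschitz, let $\omega$ be a $(\gamma,\beta)$-rate, and let $k$ be sufficiently large in terms of $\gamma$ and $\beta$. If any one of*

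$$R_n^*(f),\qquad R_n^\circ(f),\qquad R_n(f),\qquad E_n(f)$$

*is $O(\omega(n))$, then so are all four.*

The equivalence of the last two conditions is essentially Pekarskii's Besov characterization of rational approximation [7]. The new assertion is that the first implies the third. For rates $n^{-\alpha}$ with $\alpha\le1$ there is nothing to compare, since every Lipschitz function has $R_n(f)=O(1/n)$.

**Corollary 3.2** *If $f$ is piecewise bi-Lipschitz, $\alpha>1$ and $R_n(f)\asymp n^{-\alpha}$, then*

$$(3.1)\qquad R_n^\circ(f)\ge R_n^*(f)\ge cn^{-\alpha}\qquad\text{for every }n.$$

An explicit example is $f(x)=x+c_0\sum_{j\ge1}41^{-j\alpha}\cos(41^j\pi x)$, which is bi-Lipschitz for small $c_0>0$. The terms before the $j$th are within $C2^{-m}$ of a Taylor polynomial $p$ of degree $m=20\cdot41^{j-1}$. The remaining sum attains its norm, of order $41^{-j\alpha}$, with alternating signs at $41^j+1$ points. If $\deg r\le m$, then $r-p$ has at most $2m<41^j$ sign changes. Thus $R_n(f)\asymp n^{-\alpha}$, and (3.1) applies.

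To prove theorem 3.1 we compose an approximant of $f$ with a rational approximant of $f^{-1}$. The result has few critical values and is close to the identity. Theorem 3.3 shows that its difference from the identity grows like a rational function of low degree.

### 3.1 A BERNSTEIN–WALSH INEQUALITY

Give $\mathcal D:=\hat{\mathbb C}\setminus J$ its hyperbolic metric $\varrho$ of curvature $-1$, with discs $B(z,\rho)$. On bounded sets the density is comparable to $1/\operatorname{dist}(z,J)$. The Green function is $g=\log\coth(\varrho/2)$.

A *potential of mass $m$* is a function $P(z)=\int g(z,w)\,d\mu(w)$, where $\mu$ is a positive measure of mass $m$ on $\mathcal D$. For a rational $s$ without poles on $J$, let $P_s$ be the potential of its poles, counted with multiplicity. The maximum principle gives the Bernstein–Walsh inequality

$$(3.2)\qquad |s|\le\|s\|e^{P_s}.$$

Let $\chi$ be a nonconstant rational function. Call a finite set $V\subset\mathbb C$ *admissible* for $\chi$ if it contains $0$, $1$, the finite critical values of $\chi$, and $\chi(\infty)$ when this is finite. Write $X:=\mathbb C\setminus V$, $d(z):=\operatorname{dist}(z,V)$ and $u(z):=\chi(z)-z$. Since $\chi$ is a covering over $X$, every branch of $\chi^{-1}$ is holomorphic and univalent on any disc in $X$. Constants in this subsection are absolute.

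**Theorem 3.3** *Let $V$ be admissible for $\chi$ and let $\|u\|\le\varepsilon$, where $\varepsilon>0$. There is a potential $P$ of mass at most $C|V|$ such that, for $z\in\mathbb C\setminus J$,*

$$(3.3)\qquad \min\{|u(z)|,d(z)\}\le C_0\,\varepsilon\,e^{P(z)}.$$

*If the right side is less than $d(z)$, then also $|u|\le d(z)/10$ on $D(z,d(z)/2)$.*

Call $z\in X$ *$\delta$-tame* if $|u|\le\delta d(z)$ on some arc from $z$ to the circle $|w-z|=d(z)/10$.

**Lemma 3.4** *For each $\theta>0$ there is a $\delta>0$, depending only on $\theta$, such that $|u|\le\theta d(z)$ on $D(z,d(z)/2)$ whenever $z$ is $\delta$-tame.*

**Proof** Suppose there are counterexamples $\chi_j$ with $\delta_j\to0$. Conjugate by affine maps so that $z=0$ and $d(z)=1$, and stop each arc $\Gamma_j$ when it first reaches the circle. Let $G_j$ be the inverse branch on the unit disc with $G_j(\chi_j(0))=0$. By uniqueness of path lifting, $G_j\circ\chi_j$ is the identity on $\Gamma_j$. Thus $|G_j(y)-y|\le\delta_j$ on $\chi_j(\Gamma_j)$.

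Applied at the ends of this path, Koebe's theorems show that the $G_j$ are locally uniformly bounded. Any limit has a fixed point on every circle $|y|=t$ with $0<t<1/10$, and so is the identity. By Rouché's theorem, $\chi_j=G_j^{-1}$ then tends to the identity uniformly on $D(0,1/2)$, a contradiction. ∎

On the Voronoi cell of $a\in V$ define

$$Q(z):=\frac{u(z)}{z-a},\qquad b^*(z):=\min\left\{b(z),\ \left|\log\frac{|\chi(a)-a|}{|z-a|}\right|\right\}.$$

The second entry is infinite if $\chi(a)$ is $a$ or $\infty$. Since $\int_{\mathbb C}|z|^{-2}(1+|\log|z||)^{-2}dA=4\pi$, inequality (2.2) remains true with $b^*$ in place of $b$.

**Lemma 3.5** *There is an absolute $\delta>0$ such that $|Q'|\le C/(d(1+b^*))$ at every $\delta$-tame point interior to a Voronoi cell.*

**Proof** Normalize so that $a=0$ and $z=1$. If $b^*(1)\le20$, use lemma 3.4 and Cauchy's estimate.

Otherwise write $b^*=b^*(1)$. The annulus $A:=\{|\log|y||<b^*\}$ avoids $V$ and $\chi(0)$, and $1/2\le d\le1$ on the unit circle. The conclusion of lemma 3.4 at a point $z$ makes every point within $d(z)/4$ of it $2\theta$-tame. A bounded number of applications therefore gives $|u|\le1/10$ on the whole unit circle, provided $\delta$ is small.

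The image of this circle under $\chi$ generates the fundamental group of $A$, and its lift starting at $1$ is closed. Hence the branch $G$ with $G(\chi(1))=1$ is single valued on $A$. It is injective, omits $0$, and preserves winding number about $0$. So $\Lambda(\zeta):=\log G(e^\zeta)$ is univalent on the strip $|\operatorname{Re}\zeta|<b^*$, with $\Lambda(\zeta+2\pi i)=\Lambda(\zeta)+2\pi i$.

Let $\zeta_0:=\log\chi(1)$. On the segment $[\zeta_0,\zeta_0+2\pi i]$, Koebe's theorem gives $\Lambda'=\Lambda'(\zeta_0)(1+O(1/b^*))$, while the mean of $\Lambda'$ is $1$. Thus

$$\chi'(1)/\chi(1)=1/\Lambda'(\zeta_0)=1+O(1/b^*),$$

and $Q'(1)=\chi'(1)-\chi(1)=O(1/b^*)$. ∎

**Proof of theorem 3.3** We may assume $u\not\equiv0$. Fix $\delta\le1$ small enough for lemma 3.5, and for lemma 3.4 with $\theta=1/10$. Let

$$t:=\log\frac{2|u|}{\delta d},\qquad W:=\{z\in X:t(z)<0\}.$$

Let $\Omega$ be the union of those components of $W$ which are not contained in $D(z,d(z)/10)$ for any of their points $z$. Every point of $\Omega$ is $\delta$-tame, so

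$$(3.4)\qquad\int_\Omega|Q'|^2\,dA\le C|V|.$$

Choose a smooth concave $\kappa$ with $\kappa(t)=t+2$ for $t\le-3$ and $\kappa(t)=0$ for $t\ge-1$. Define

$$\Phi:=\log d+1_\Omega\,\kappa(t).$$

Since $t\ge0$ on $\partial\Omega\cap X$, we have $\Phi=\log d$ near every point of $X\setminus\Omega$. Moreover

$$(3.5)\qquad\log\min\{|u|,d\}-1\le\Phi\le\log d,\qquad\Phi\le\log|u|+C\ \text{ on }\Omega.$$

We bound $\Delta\Phi$ from below on $X$. There $\log d$ is a minimum of harmonic functions, so $\Delta\log d=-\nu$ for a positive measure $\nu$ on the Voronoi edges. The behaviour of $\log d$ at $V$ and at infinity shows that $\nu$ has mass $2\pi(|V|-1)$.

Near a zero of $u$ in $\Omega$, the function $\Phi=\log|u|+\text{const}$ is subharmonic. At other points of $\Omega$ interior to a cell, $t=\log|Q|+\text{const}$ is harmonic and

$$\Delta\Phi=\kappa''(t)\,|Q'/Q|^2\ge-C|Q'|^2,$$

because $|Q|\asymp\delta$ wherever $\kappa''(t)\ne0$. Across an edge, the jump in the normal derivative of $\Phi$ is that of $\log d$ multiplied by $1-1_\Omega\kappa'(t)\in[0,1]$. Vertices carry no negative mass, as $\Phi$ is locally Lipschitz on $X$ away from the zeros of $u$. Hence

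$$\Delta\Phi\ge-\nu-C1_\Omega|Q'|^2\,dA=:-2\pi\mu,$$

and $\mu$ has mass at most $C|V|$ by (3.4).

Next we show that $\Phi\le\log(C\varepsilon)$ on $J$. If $d(x)\le4\varepsilon/\delta$, this follows from (3.5). Otherwise the segment $[x,x+d(x)/4]$ lies in $J\cap W$. A disc $D(z,d(z)/10)$ containing $x$ has diameter at most $2d(x)/9$ and cannot contain this segment. So $x\in\Omega$, and (3.5) applies again.

Let $P$ be the potential of $\mu|_{\mathcal D}$ plus a unit mass at infinity. Then $\Phi-P$ is bounded above, and is subharmonic on $\mathcal D$ less a finite set. The maximum principle gives $\Phi\le\log(C\varepsilon)+P$, and (3.3) follows from (3.5). If the right side of (3.3) is less than $d(z)$, then $\Phi(z)<\log d(z)$. Thus $z\in\Omega$, and lemma 3.4 gives the last assertion. ∎

### 3.2 LOCAL ERRORS

Fix $\tau\in(0,1)$ and $k$ with

$$(3.6)\qquad\beta\tau<1,\qquad\gamma':=\frac{\gamma}{1+\gamma\tau}>1,\qquad(k-1)\tau>1.$$

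Constants may now depend on $\gamma,\beta,\tau,k$. The next three lemmas adapt methods from the theory of a single rational function, in particular those of Pekarskii [7] and Dyn'kin [3].

**Lemma 3.6** *Let $h$ be real and continuous and let $\omega$ be a rate. If $E_m(h)\le B\omega(m)$ for all $m$, then $R_n(h)\le C(B+\|h\|)\omega(n)$ for all $n$. The constant depends only on $k$ and the two exponents of the rate.*

**Proof** Let $p_I$ attain $E(h,I)$. At each dyadic level choose smooth functions $\varphi_I$ which sum to $1$ on $J$, are supported in $2I$, and have $l$th derivatives $O(|I|^{-l})$. The sums $\sum\varphi_Ip_I$ converge uniformly to $h$ on $J$ as the level increases. Telescoping gives

$$h=p_J+\sum\varphi_I\varphi_{I'}(p_{I'}-p_I),$$

where $|I'|=|I|/2$ and $2I\cap2I'\cap J\neq\emptyset$. For such a pair, the length of $I^*\cap I'^*$ is comparable to $|I|$. So $|p_{I'}-p_I|\le C(E(h,I)+E(h,I'))$ on $2I$.

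Each interval occurs in boundedly many pairs. After reordering we therefore have

$$h=p_J+\sum_{j\ge1}c_j\,a_j\!\left(\frac{x-x_j}{\ell_j}\right),\qquad0\le c_j\le CB\omega(j),$$

where the $a_j$ are supported in $[-1,1]$ and have uniformly bounded derivatives of each order.

Map the line to the circle by $v_j:=(x-x_j-i\ell_j)/(x-x_j+i\ell_j)$, and expand the $j$th bump as $\sum_{q\in\mathbb Z}\hat a_{jq}v_j^q$. Here $|\hat a_{jq}|\le C(1+|q|)^{-2\beta-2}$, with $\beta$ the upper exponent of the rate. The terms with $|q|\le\sqrt{n/j}$ add up to a rational function of degree at most $4n$. For the others,

$$\sum_jc_j\sum_{|q|>\sqrt{n/j}}|q||\hat a_{jq}|\le CB\sum_j\omega(j)\min(1,j/n)^\beta\le CBn\omega(n).$$

The derivative of $v_j^q$ has $H^1$ norm $2\pi|q|$, in the upper half-plane if $q>0$ and in the lower if $q<0$. Apply theorem 2.1 to these two groups of terms and take real parts. This gives error $CB\omega(n)$ with degree $O(n)$, which implies the claim. ∎

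**Lemma 3.7** *Let $P$ be a potential of mass $m$ and let $0<\rho\le1$. There are at most $C_\rho m$ discs $D(w,\ell)$, with $\operatorname{dist}(w,J)=20\ell$, such that every $z\in D(0,4)\setminus J$ outside them is within hyperbolic distance $\rho$ of a point where $P\le1$.*

**Proof** Let $v:=\min(P,1)$. For smooth compactly supported $\mu$, Hardy's inequality in a half-plane and Green's formula give

$$\int v^2\,dA_\varrho\le4\int|\nabla v|^2\,dA=8\pi\int v\,d\mu\le8\pi m.$$

By monotone approximation, $\{P>1\}$ has hyperbolic area at most $8\pi m$ for every $\mu$.

Among the points of $D(0,4)\setminus J$ farther than $\rho$ from $\{P\le1\}$, choose a maximal $2\rho$-separated set. By the area bound it has at most $C_\rho m$ elements. The part of $D(0,4)\setminus J$ within $2\rho$ of each is covered by boundedly many discs of the required kind. ∎

**Lemma 3.8** *Let $D_j=D(w_j,\ell_j)$, $1\le j\le m$, be discs for each of which either $\operatorname{dist}(w_j,J)\ge10\ell_j$ or $\ell_j\le\sigma$. Let $h$ be holomorphic with $|h|\le\varepsilon$ on $U:=D(0,3)\setminus\bigcup\overline{D_j}$. Let $\tilde h$ be continuous on $J$, with $\|\tilde h\|\le\varepsilon$ and $|\tilde h-h|\le\eta$ on $J\cap U$. Then there are $t_I\ge0$ with*

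$$E(\tilde h,I)\le\eta+t_I,\qquad\sum_{|I|\ge\sigma}t_I^\tau\le C(m+1)\varepsilon^\tau.$$

**Proof** Take smooth cutoffs $\varphi_j$ equal to $1$ near $\overline{D_j}$ and supported in $2D_j$, with $|\nabla\varphi_j|\le C/\ell_j$. Take another, $\varphi_0$, equal to $1$ on $D(0,2)$ and supported in $D(0,3)$. Put $\varphi:=\varphi_0\prod_{j\ge1}(1-\varphi_j)$.

By the Cauchy–Green formula $\varphi h=\sum_{j\ge0}h_j$. Here $h_j$ is the Cauchy transform of a function supported where $\nabla\varphi_j\ne0$ and bounded by $C\varepsilon/\ell_j$, with $\ell_0:=1$. On $J$,

$$\tilde h=\varphi h+(1-\varphi)\tilde h+\varphi(\tilde h-h).$$

The last term is at most $\eta$ in modulus. The middle term is supported in $\bigcup2D_j$; divide it among these discs and absorb the pieces into the $h_j$. Then $|h_0^{(k)}|\le C\varepsilon$ on $J$, so $\sum_IE(h_0,I)^\tau\le C\varepsilon^\tau$. For $j\ge1$, writing $D_j=D(w,\ell)$,

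$$|h_j(x)|\le\frac{C\varepsilon\ell}{\ell+|x-w|},\qquad|h_j^{(k)}(x)|\le\frac{C\varepsilon\ell}{|x-w|^{k+1}}\quad\text{if }|x-w|\ge3\ell.$$

Consider a level with $|I|=\lambda\ell$, and order its intervals by distance from $w$.

If $\lambda\ge1$, the first few have $E(h_j,I)\le C\varepsilon\lambda^{-1}\log(2\lambda)$. The $q$th of the rest has $E(h_j,I)\le C\varepsilon\lambda^{-1}q^{-k-1}$.

If $\lambda<1$ and $|I|\ge\sigma$, the disc is of the first kind and the derivative bound holds throughout $J$. The $q$th interval has $E(h_j,I)\le C\varepsilon\lambda^k(1+q\lambda)^{-k-1}$, and the $\tau$th powers sum to at most $C\varepsilon^\tau\lambda^{k\tau-1}$.

Summing over levels gives $\sum_{|I|\ge\sigma}E(h_j,I)^\tau\le C\varepsilon^\tau$. Since $\tau<1$, we may take $t_I:=\sum_jE(h_j,I)$. ∎

In particular, if $s$ is rational of degree at most $n$ and bounded on $J$, then

$$(3.7)\qquad\sum_IE(s,I)^\tau\le Cn\|s\|^\tau.$$

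Indeed, a point where $P_s\le1$ is at hyperbolic distance more than $3/4$ from every pole. By lemma 3.7 with $\rho=1/10$, Harnack's inequality and (3.2), we have $|s|\le C\|s\|$ on $D(0,3)$ outside $O(n)$ discs of the first kind. Lemma 3.8 then applies with $\sigma=\eta=0$.

### 3.3 PROOF OF THEOREM

Suppose first that $f$ is an increasing bi-Lipschitz bijection of $J$ with constant $M$, and let $F:=f^{-1}$. Constants may now depend on $M$.

**Lemma 3.9** *Let $\psi$ be rational with at most $2n$ critical values, and $\|f-\psi\|\le\eta$. Let $r$ be real rational with $\deg r\le n$, $r(J)\subset J$ and $\|F-r\|\le\varepsilon$, where $0<\eta\le\varepsilon$. Then there are $t_I\ge0$ with*

$$(3.8)\qquad E(F,I)\le C\eta+E(r,I)+t_I,\qquad\sum_It_I^\tau\le Cn\varepsilon^\tau.$$

**Proof** If $\psi$ is constant then $\eta\ge1/2$ and there is nothing to prove. Otherwise we divide the intervals at a length $\sigma$, a large constant multiple of $\varepsilon$ specified below.

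*Short intervals.* Take an admissible set for $\psi$ with at most $2n+3$ points. Let $y_I$ be the centre of $I$, and let $d_I$ be its distance from that set. We claim that

$$(3.9)\qquad E(F,I)\le C\eta+C|I|\min(1,|I|/d_I)^{k-1}.$$

If $|I|\le\eta$ or $d_I\le10|I|$, this follows from the Lipschitz bound.

Otherwise $S:=[y_I-d_I/2,\,y_I+d_I/2]$ lies in $J$ and contains $I^*$. The path $\psi\circ F|_S$ is within $\eta$ of the identity and stays in $D(y_I,0.6d_I)$. So there is a branch $G$ of $\psi^{-1}$ on $D(y_I,d_I)$ with $G\circ\psi\circ F=F$ on $S$. The ends of the path are at least $0.8d_I$ apart, and their images under $G$ are at most $Md_I$ apart. Koebe's theorems give $|G'|\le C$ and $|G^{(k)}|\le Cd_I^{1-k}$ on $D(y_I,0.7d_I)$. Hence $|G-F|\le C\eta$ on $S$, and Taylor's formula gives (3.9).

By (3.6), the $\tau$th powers of the last term of (3.9) sum to at most $Cn|I|^\tau$ on each level. This proves (3.8) for $|I|<\sigma$. If $\sigma>1$ we are done, so assume $\sigma\le1$.

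*Bounds in the complex plane.* Put $\chi:=\psi\circ r$ and $u:=\chi-z$. Then $\|u\|\le(M+1)\varepsilon$, and $\chi$ has an admissible set $V$ with $|V|\le4n+3$. Take the potential of theorem 3.3, and add to it $P_r$ and unit masses at the points of $V\setminus J$. The resulting $P$ has mass $O(n)$ and still satisfies that theorem.

Remove the discs of lemma 3.7, for a small absolute $\rho$. Remove also the discs $D(a,K_1\varepsilon)$ for $a\in V$, where $K_1:=5C_0(M+1)$. Let $z\in D(0,4)\setminus J$ be a remaining point, and choose $z_0$ with $\varrho(z,z_0)\le\rho$ and $P(z_0)\le1$.

The point $z_0$ is at hyperbolic distance more than $3/4$ from $V\setminus J$ and from the poles of $r$. So $d(z_0)\ge c\operatorname{dist}(z_0,J)$, and $B(z_0,4\rho)\subset D(z_0,d(z_0)/2)$ if $\rho$ is small. Also

$$d(z_0)\ge\tfrac23d(z)>C_0(M+1)\varepsilon\,e^{P(z_0)}.$$

By theorem 3.3, $u$ is holomorphic and $|u|\le d$ on $B(z_0,4\rho)$. Thus $\log|u|\le\log(C\varepsilon)+P$ there. Since $P$ is nonnegative and superharmonic, its hyperbolic mean over this disc is at most $1$, and its mean over any subdisc of radius $2\rho$ is at most $C$. The submean inequality for $\log|u|$, and Harnack's inequality for $P_r$, now give

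$$(3.10)\qquad|u|\le C_1\varepsilon,\qquad P_r\le C\qquad\text{on }B(z,\rho).$$

With $C_1\ge M+1$ and $P_r=0$ on $J$, these bounds also hold on $J$.

We need one more estimate. For $x\in J$ and $|w|\le5$,

$$(3.11)\qquad|r(w)-F(x)|\le C(|w-x|+\varepsilon)\,e^{P_r(w)}.$$

To see this, let $\ell:=|w-x|+\varepsilon$ and $w':=x+2i\ell$. The function $(r(\cdot)-F(x))/(\cdot-w')$ is bounded by $C$ on $J$. Apply (3.2) to it, noting that $\ell\le|w-w'|\le3\ell$ and $\operatorname{dist}(w',J)=2\ell$, so that $g(w,w')\le C$.

*Long intervals.* Let $K:=10C_1$ and $\sigma:=(K_1+2K)\varepsilon$. Increase the radius of every removed disc by $K\varepsilon$. The enlarged discs satisfy the conditions of lemma 3.8; let $U$ be as in that lemma.

For $z\in U$, the bounds (3.10) hold on the disc about $z$ of radius $\max(K\varepsilon,\,c\operatorname{dist}(z,J))$. Use (3.11) with $x$ the point of $J$ nearest to $z$. Cauchy's estimate gives

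$$(3.12)\qquad|r'|\le C,\qquad|\chi'-1|\le\tfrac15\qquad\text{on }D(z,K\varepsilon/2).$$

By Rouché's theorem, $\chi(\zeta)=z$ has exactly one solution $\zeta(z)$ in this last disc, and it depends holomorphically on $z\in U$. Hence $h:=r\circ\zeta-r$ is holomorphic on $U$, with $|h|\le C\varepsilon$.

Let $y\in J\cap U$, so that $y$ is at least $K\varepsilon$ from $0$ and $1$. By the intermediate value theorem there is a real $\zeta'$ with $|\zeta'-y|\le2M\varepsilon$ and $r(\zeta')=F(y)$. Then

$$|\chi(\zeta')-\chi(\zeta(y))|=|\psi(F(y))-y|\le\eta.$$

By (3.12), $|\zeta'-\zeta(y)|\le2\eta$, and so $|F(y)-r(y)-h(y)|\le C\eta$. Lemma 3.8 with $\tilde h=F-r$ gives (3.8) for $|I|\ge\sigma$. ∎

Now suppose $R_n^*(f)<A_0\omega(n)$ for all $n$, and let constants depend on $A_0$. Lemma 3.9 with $r\equiv1/2$ and $\varepsilon=1$ gives

$$E_m(F)\le Cn^{-\gamma}+C(n/m)^{1/\tau}.$$

Taking $n=\lceil m^{1/(1+\gamma\tau)}\rceil$ and using lemma 3.6, we obtain the preliminary bound $R_n(F)=O(n^{-\gamma'})$.

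For $T\ge1$ let $\omega_T(t):=\max(\omega(t),\,t^{-\gamma'}/T)$. This is a $(\gamma',\beta)$-rate, and by the preliminary bound

$$A:=1+A_0+\sup_nR_n(F)/\omega_T(n)$$

is finite. We bound $A$ independently of $T$.

Choose $r_j$ of degree at most $2^j$ with $r_j(J)\subset J$ and $\|F-r_j\|\le2A\omega_T(2^j)$. This is possible because an affine contraction of the values into $J$ at most doubles the error. For $n=2^i$, apply (3.7) to $r_0$ and to the differences $r_j-r_{j-1}$. Since $\beta\tau<1$,

$$(3.13)\qquad\sum_IE(r_i,I)^\tau\le C\sum_{j=0}^i2^j\big(A\omega_T(2^j)\big)^\tau\le Cn\big(A\omega_T(n)\big)^\tau.$$

Lemma 3.9 with $r=r_i$, $\eta=A_0\omega(n)$ and $\varepsilon=2A\omega_T(n)$ now yields

$$E_m(F)\le C\omega(n)+CA(n/m)^{1/\tau}\omega_T(n).$$

Given $H\ge1$ and $m\ge H$, choose $n=2^i$ with $Hn\le m<2Hn$. Then

$$E_m(F)\le C\big(H^\beta+AH^{\beta-1/\tau}\big)\omega_T(m).$$

This also holds for $m<H$, because $E_m(F)\le1$. By lemma 3.6,

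$$A\le CH^\beta+CH^{\beta-1/\tau}A,$$

with $C$ independent of $T$ and $H$. Fix $H$ so that $CH^{\beta-1/\tau}\le1/2$. Then $A$ is bounded uniformly in $T$, and letting $T\to\infty$ gives $R_n(F)=O(\omega(n))$.

By (2.1) we now have $R_n^*(F)=O(\omega(n))$. The same argument with $f$ and $F$ exchanged gives $R_n(f)=O(\omega(n))$.

If $f$ is piecewise bi-Lipschitz, affine changes of both variables reduce each piece to the case just treated. Precompose the approximant on each piece with the increasing affine map taking the $\omega(n)$-neighbourhood of that piece onto the piece. Since $f$ is Lipschitz, the error is still $O(\omega(n))$. Lemma 2.3 joins the pieces with total degree $O(n+\log^2n)$, so again $R_n(f)=O(\omega(n))$.

With (2.1), this proves the equivalence of the first three conditions. The fourth implies the third by lemma 3.6. Conversely, given the third, the computation (3.13) for approximants of $f$ gives $E_n(f)=O(\omega(n))$. ∎

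**Proof of corollary 3.2** If (3.1) fails, there are integers $n_j$ and $H_j\to\infty$ with $n_{j+1}>H_j^2n_j$ and $R^*_{n_j}(f)\le(H_j^2n_j)^{-\alpha}$. On each block $[n_j,H_j^2n_j]$ put

$$\omega(t):=t^{-\alpha}\max\left(\frac{n_j}t,\ \frac t{H_j^2n_j}\right)^{(\alpha-1)/2},$$

and put $\omega(t):=t^{-\alpha}$ elsewhere. This is a rate, and $\omega\ge R^*_{n_j}(f)$ on the $j$th block. So $R_n^*(f)=O(\omega(n))$. But $R_n(f)/\omega(n)\to\infty$ along $n=H_jn_j$, contrary to theorem 3.1. ∎

## 4 BEYOND BI-LIPSCHITZ FUNCTIONS

If flat points and cusps are allowed, composition can still save only a power of the logarithm.

**Theorem 4.1** *Let $f$ be Hölder continuous and monotone on each of finitely many intervals covering $J$. If $R_n^*(f)<\varepsilon\le1/2$, then $R_N(f)\le C\varepsilon$ for some $N\le Cn\log^3(1/\varepsilon)$. The constant depends only on $f$.*

**Proof** We may assume that $\varepsilon$ is small and that $f$ is nonconstant on each of the intervals. Let $\psi$ have at most $2n$ critical values and error less than $\varepsilon$. Let $d$ be the distance to its smallest admissible set.

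On each interval of monotonicity, bisect the range of $f$ repeatedly. Stop at an interval $S$, with centre $y$, as soon as $|S|\le\max(\varepsilon,d(y)/100)$. Only $O(n)$ intervals are bisected at each level. We obtain $O(n\log(1/\varepsilon))$ intervals $S$, each of length at least $\varepsilon/2$. Cut $J$ into corresponding intervals $T$ with $f(T)=S$. If $\lambda\le1$ is the Hölder exponent, then $|T|\ge\xi:=c\varepsilon^{1/\lambda}$.

If $|S|\le\varepsilon$, a constant is within $C\varepsilon$ of $f$ on the $\xi$-neighbourhood of $T$.

Otherwise $\psi(T)\subset D(y,d(y)/50)$. Let $G$ be the inverse branch on $D(y,d(y))$ with $G\circ\psi$ the identity on $T$, and let $\ell:=d(y)|G'(y)|$. By Koebe's theorems, $T\subset D(G(y),\ell/40)$, while the image of $G$ contains $D(G(y),\ell/4)$. On the larger disc $\psi$ is holomorphic and $|\psi-y|\le d(y)\le C$. The real part of a Taylor polynomial of degree $O(\log(1/\varepsilon))$ is therefore within $2\varepsilon$ of $f$ on $3T\cap J$.

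Lemma 2.3 completes the proof. ∎

Thus for these functions a rate $n^{-\alpha}$ at any depth implies $R_n(f)=O((n^{-1}\log^3n)^\alpha)$. Piecewise monotonicity cannot simply be omitted. The following example uses iterated zigzags, as in Telgarsky's depth separation [8].

**Theorem 4.2** *There is a Lipschitz function $f$ on $J$ with*

$$R_n(f)\ge cn^{-2}\qquad\text{and}\qquad R_n^\circ(f)\le C\exp(-cn^{1/6}).$$

**Proof** Let $Z_j\colon\mathbb R\to\mathbb R$ be the continuous map which is the identity outside $J_j:=[2^{-j},2^{1-j}]$ and has slopes $3,-3,3$ on the thirds of $J_j$. Let $h$ equal the $j$-fold iterate of $Z_j$ on $J_j$, with $h(0)=0$, and put $f:=h^3$. On $J_j$ we have $|f'|\le3\cdot4^{1-j}3^j$ almost everywhere, so $f$ is Lipschitz.

On $J_j$ the function $f$ traverses an interval of length $7\cdot8^{-j}$ exactly $3^j$ times. A rational function of degree $n<3^j$ cannot cross its midpoint that often. Hence $R_n(f)\ge8^{-j}$ for such $n$, which gives the lower bound.

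The composition of the $j$-fold iterates of $Z_j$ over $j\le m$ is within $2^{-m}$ of $h$. It has at most $m^2$ factors. Each factor is $3$-Lipschitz, preserves $J$, and equals $x$ plus four functions $|x-a|$ with bounded coefficients. By Newman's theorem, each can be approximated on $[-1,2]$ within $6^{-m^2}$ using degree $O(m^4)$.

The error after $i$ factors is at most $3^i6^{-m^2}$, so all intermediate values stay in $[-1,2]$. After a final cubing we have error $O(2^{-m})$ with total degree $O(m^6)$. ∎

## 5 CONCLUSIONS AND FURTHER WORK

For piecewise bi-Lipschitz functions, the suggestion of [9] that extra rational layers bring little benefit has been shown to hold function by function and at every depth. No logarithm is gained at any of the rates in theorem 3.1. The suggestion holds up to logarithms for piecewise monotone Hölder functions, and fails for some Lipschitz functions.

We have not determined whether the logarithms in theorem 4.1 can affect power rates, or whether theorem 3.1 has an exact analogue in $L_p$. The proofs also depend on each layer passing on only one number. Adding two branches can create many new critical values, so converse theorems for wider networks will need another invariant.
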